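# Second-order optimal Core Allocation across Malleable jobs

Claude

*Autonomous unpublished manuscript*

## Abstract

A malleable job can run on any number of cores, at a speed that is concave in that number. The Core Allocation to Malleable jobs (CAM) problem asks how to divide a pool of cores among a stream of such jobs to minimize weighted mean response time. Li, Harchol-Balter and Berg found the limit of the optimum when the arrival rates and the number of cores grow by a common factor $d$. They showed that their policy GLAM reaches this limit if job sizes are phase-type and an associated ODE has a global attractor.

We first remove both hypotheses. Under their moment and strict concavity assumptions alone, GLAM is within $O(d^{-1/2+\varepsilon})$ of optimal.

Our main result determines the next term of the optimum. Suppose also that job sizes and inter-arrival times have moments of all orders, that the speedup functions are $C^3$, and that no class is exactly at the threshold for using more than one core. Then the optimum equals its mean field limit plus $\mathcal C^*/(\lambda d)+o(1/d)$, where $\lambda d$ is the total arrival rate and $\mathcal C^*$ is an explicit quadratic form. A look-ahead version of GLAM attains this expansion. GLAM itself has an expansion of the same form, but its constant is strictly larger unless the workload is deterministic. The ratio of the two constants can be arbitrarily large.

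## 1. Introduction

Training runs and database queries can often be spread over as many cores as a scheduler chooses to give them. Each added core helps less than the previous one, so speeding up one job uses capacity that other jobs could use more efficiently. The CAM problem models this tradeoff with several job classes, each with its own arrival process, size distribution, speedup function and weight.

### 1.1. What the Mean Field Limit Leaves Open

Li, Harchol-Balter and Berg [1] scale the arrival rates and the number of cores by $d\to\infty$. They prove that the optimal weighted mean response time tends to the value $T_{\rm rel}$ of a relaxed problem, in which capacity is enforced only on average.

They give two policies that reach $T_{\rm rel}$. The static policy FW-CAM idles order $d^{3/4}$ cores or more, so its excess over $T_{\rm rel}$ is at least of order $d^{-1/4}$ (Lemma 1). The adaptive policy GLAM does much better in simulation. Its optimality proof assumes phase-type sizes and a global attractor, and it gives no rate.

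This leaves three questions. Is GLAM optimal without the attractor assumption? How close to $T_{\rm rel}$ can any policy get? Do individual job sizes, which are irrelevant in the limit, help at the next order?

### 1.2. Our Approaches

**Monotone prices.** GLAM sets a price for cores. A bound on past prices bounds the present population, which gives a better bound on the present price. Iterating this in the stochastic system replaces the ODE.

**Price forecasts.** Each arrival reveals something about future demand. We turn this information into a forecast of future prices. As a Lagrange multiplier, the forecast gives a lower bound for every policy. As a correction to GLAM, it gives a policy, LA-GLAM, that meets the bound.

### 1.3. Our Contributions

- (Section 5) GLAM is mean field optimal, with excess $O(d^{-1/2+\varepsilon})$, for general job sizes and renewal arrivals (Theorem 1). This uses only the moment and speedup conditions of [1] (Assumption 1).
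- (Section 6) With all moments finite, $C^3$ speedups and no class at its threshold (Assumption 2), we find the exact $1/d$ term of the optimum over all online policies. We also give policies that attain it (Theorem 2).
- (Section 7) Under the same assumptions, on every non-deterministic workload, GLAM has the optimal order but a suboptimal constant. For one class with Poisson arrivals and exponential sizes, every policy that ignores sizes has a suboptimal constant (Theorem 3).

## 2. Prior Work

### 2.1. The CAM problem

The closest work is [1], from which we take the model and GLAM. The relaxed problem was solved in [2]. For one speedup function and unknown exponential sizes, equal sharing is optimal [3]. With known sizes, a power-law speedup and no arrivals, heSRPT is optimal [4]. Speedups that are linear up to a cap are treated in [5], and unknown speedup parameters in [6]. To our knowledge, neither the order nor the coefficient of the correction to $T_{\rm rel}$ was known for the model of [1].

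### 2.2. Related techniques

Iterating bounds on populations and service rates is the method of Remerova, Reed and Zwart [7], who use it for fluid models of bandwidth sharing with bounded rates and impatient flows. Lemma 5 is a quantitative, stochastic version of their argument. Diffusion limits for the Markovian form of that model appear in [8].

Gast and Van Houdt [9] compute $1/N$ corrections for uncontrolled Markov population models with an attractor. Hong et al. [10] obtain an $O(1/N)$ gap for finite-state weakly coupled decision processes, assuming non-degeneracy and local stability. Describing the fluctuations of a mean field control problem by a linear-quadratic problem is also an established idea; see [11]. These results do not cover CAM, where the scheduler sees real-valued remaining sizes and arrivals are renewal processes.

We borrow two further devices. History-dependent multipliers for a shared resource appear in [12]. Centering an arrival by the gap that follows it is familiar from [13].

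## 3. Our Problem Setting

### 3.1. Job Classes

The $d$th system has $dn$ cores, where $d$ and $n$ are positive integers, and $m$ job classes. We use $i$ for classes and $j$ for jobs. In a formula about job $j$, the index $i$ is its class.

**Arrivals and sizes.** There are no jobs before time $0$, when each class has its first arrival. Job $j$ arrives at time $a_j$ with size $X_j>0$, and the next job of its class arrives $A_j/d$ later. All sizes and gaps are independent, with the class distributions $X_i$ and $A_i$. Put $\lambda_i=1/\mathbf E[A_i]$ and $\lambda=\sum_i\lambda_i$. Let $\mathbb A_i(J)$ count the class-$i$ arrivals in an interval $J$.

**Speedups.** At time $t$, job $j$ gets $k_j(t)\in\{0\}\cup[1,\infty)$ cores, with $\sum_jk_j(t)\le dn$. Its remaining size $x_j(t)$ falls at rate $s_i(k_j(t))$, where $s_i(0)=0$. A policy is *online*: it may randomize and use the whole past, including the sizes of all jobs that have arrived.

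The following conditions from [1] hold throughout.

**Assumption 1.** The load $\rho=\sum_i\lambda_i\mathbf E[X_i]/n$ is below $1$, $\mathbf E[A_i^2]<\infty$, and $\mathbf E[X_i^3]<\infty$. Each $s_i$ is continuous and nondecreasing on $[1,\infty)$, with $s_i(1)=1$, $s_i'(1+)<1$, $s_i''<0$ on $(1,\infty)$, and $s_i(k)=o(k)$.

### 3.2. Performance Metric

Let $N_i(t)$ be the number of class-$i$ jobs present, let $N=\sum_iN_i$, and let $c_i>0$ be the class weights. Write $\mathrm{Av}_T[Z]=T^{-1}\int_0^T\mathbf E[Z(t)]\,dt$. We define the weighted mean response time in its Little's law form,
$$\mathbf E[T_{\rm Weighted}]=\frac1{\lambda d}\limsup_{T\to\infty}\mathrm{Av}_T\Big[\sum_ic_iN_i\Big].$$
This does not presuppose a stationary distribution.

### 3.3. Conventions for the Mean Field Regime

Fix $\varepsilon\in(0,1/2)$ and put
$$\delta=d^{-1/2+\varepsilon}.$$
Generic constants $C,c>0$, and those in $O(\cdot)$, do not depend on $d$ or $t$. A term $o(1)$ vanishes as $d\to\infty$. A term $o_T(1)$ vanishes as $T\to\infty$ with $d$ fixed. We write $\|Z\|_{\rm av}=\limsup_T\mathrm{Av}_T[Z^2]^{1/2}$.

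Events $E_t$ hold *with overwhelming probability* (w.o.p.) if $\limsup_T\mathrm{Av}_T[\mathbf 1_{E_t^c}]=O(d^{-K})$ for every $K$. This property survives intersection over polynomially many time shifts.

## 4. Preliminaries: The Gap to the Relaxed Problem

As in [1], let $f_i(k)=s_i'(k)/(s_i(k)-ks_i'(k))$, which decreases strictly to $0$. For a price $\ell>0$, the cost per unit of work $(c_i+\ell k)/s_i(k)$ is minimized over $k\ge1$ at
$$g_i(\ell)=\begin{cases}1,&\ell\ge c_if_i(1),\\ f_i^{-1}(\ell/c_i),&\text{otherwise.}\end{cases}$$
The function $g_i$ is continuous and nonincreasing, and it tends to $\infty$ as $\ell\downarrow0$. Since $k/s_i(k)$ increases strictly to $\infty$ and $\rho<1$, there is a unique $\ell^*>0$ with
$$\sum_i\lambda_i\mathbf E[X_i]\,\frac{g_i(\ell^*)}{s_i(g_i(\ell^*))}=n .$$
Define
$$k_i^*=g_i(\ell^*),\qquad \sigma_i=s_i(k_i^*),\qquad S_i=X_i/\sigma_i,\qquad z_i=\lambda_i\mathbf E[S_i].$$
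Then $\sum_ik_i^*z_i=n$, and the relaxed value is $T_{\rm rel}=\sum_ic_iz_i/\lambda$ [1, 2]. The *gap* $G$ of a policy is defined by
$$\mathbf E[T_{\rm Weighted}]=T_{\rm rel}+\frac{G}{\lambda d}.$$

Job $j$ has *nominal duration* $S_j=X_j/\sigma_i$ and *nominal completion time* $\tau_j=a_j+S_j$. Let $F_i$ be the law of $S_i$ and put $q_i(r)=\lambda_i\mathbf P(S_i>r)$, so that $\int_0^\infty q_i=z_i$.

The *loss rate* of a job on $k$ cores is
$$\varphi_i(k)=c_i+\ell^*k-(c_i+\ell^*k_i^*)\,s_i(k)/\sigma_i\ \ge0 .$$
For a job that is present, write $\varphi_j=\varphi_i(k_j)$, $u_j=k_j-k_i^*$ and $\theta_j=s_i(k_j)/\sigma_i$. With $p_i=\ell^*k_i^*/(c_i+\ell^*k_i^*)\in(0,1)$, the definition rearranges to
$$k_i^*(\theta_j-1)=p_iu_j-p_i\varphi_j/\ell^*. \tag{1}$$
Unless stated otherwise, $\sum_j$ runs over the jobs present. Let $I=dn-\sum_jk_j$ be the number of idle cores and $V=\sum_jx_j$ the remaining work.

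**Lemma 1.** If $G<\infty$, then $\mathbf E[V(T)]=o(T)$ and
$$G=\limsup_{T\to\infty}\mathrm{Av}_T\Big[\sum_j\varphi_j+\ell^*I\Big]\ \ge 0 .$$

*Proof.* For $t\le T$ we have $N(t)\ge N(T)-\sum_i\mathbb A_i(t,T]$. Integrating over $[(1-\eta)T,T]$ gives $\limsup_T\mathbf E[N(T)]/T\le d\lambda\eta$ for every $\eta\in(0,1)$. Also $V(T)\le yN(T)+\sum_{a_j\le T}X_j\mathbf 1\{X_j>y\}$ for every $y$. Hence $\mathbf E[V(T)]=o(T)$.

Class-$i$ work is therefore completed at average rate $d\lambda_i\mathbf E[X_i]$. The definition of $\varphi_i$ now gives
$$\mathrm{Av}_T\Big[\sum_j\varphi_j+\ell^*I\Big]=\mathrm{Av}_T\Big[\sum_ic_iN_i\Big]+\ell^*dn-d\sum_i(c_i+\ell^*k_i^*)z_i+o_T(1).$$
Use $\sum_ik_i^*z_i=n$. ∎

Our second-order results need one more assumption.

**Assumption 2.** All moments of $A_i$ and $X_i$ are finite, each $s_i$ is $C^3$ on $(1,\infty)$, and $\ell^*\ne c_if_i(1)$ for every $i$.

This allows phase-type, bounded, Weibull and lognormal distributions. For a fixed mix of classes, the last condition excludes only finitely many loads.

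We also need estimates on the input. Let $Z_i(t,\sigma)$ count the class-$i$ jobs with $a_j\le t<a_j+X_j/\sigma$. These are the jobs that would be present if each ran at speed $\sigma$. The next lemma is proved in Appendix A.

**Lemma 2.** (a) We have $\mathbf E[Z_i(t,1)^2]=O(d^2)$. Fix $K$ and $\bar\sigma$. Then w.o.p., for all $t'\in[t-d^K,t]$ and $\sigma\in[1,\bar\sigma]$,
$$Z_i(t',\sigma)\le d\lambda_i\mathbf E[X_i]/\sigma+O(d\delta),\qquad \mathbb A_i[t'-1/d,t']=O(d\delta). \tag{2}$$
The constants in (2) do not depend on $K$.

(b) Let Assumption 2 hold. Take a Borel set $B$ and a measurable family of intervals $J_r\subset[0,\infty)$, and put $\mu=d\lambda_i\int_B|J_r|\,F_i(dr)$. The number of class-$i$ jobs with $S_j\in B$ and $a_j\in J_{S_j}$ differs from $\mu$ by $O(1+\sqrt\mu)$ in each $L^\nu$ norm, $\nu<\infty$, uniformly in $B$ and $(J_r)$.

By Markov's inequality, polynomially many of the counts in (b) are w.o.p. all within $d^\varepsilon(1+\sqrt\mu)$ of their values of $\mu$. In our applications the interval endpoints depend monotonically on a few parameters. Rounding these to a grid of mesh $1/d$ makes the estimate uniform in them. Cutting the intervals off at time $0$ changes $\mu$ by an amount that vanishes as $t\to\infty$. In particular, under Assumption 2 the first estimate in (2) is two-sided.

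## 5. GLAM without a Global Attractor

### 5.1. Intuition behind the proof

Suppose the price has stayed below some $\ell'>\ell^*$ for a long time. Then every job has run at least as fast as it would at price $\ell'$. A system held at price $\ell'$ has spare capacity, so the present price must be strictly below $\ell'$. We show that this improvement is a contraction. To start it, we must rule out very old jobs and queueing.

### 5.2. Defining GLAM and nearby policies

The system is *overloaded* when $N(t)\ge dn$. When $1\le N(t)<dn$, let $\ell(t)$ be the unique solution of $\sum_iN_i(t)g_i(\ell)=dn$. Put $\ell(t)=0$ when the system is empty.

**Definition 1 (GLAM [1]).** Outside overload, each class-$i$ job gets $g_i(\ell(t))$ cores. In overload, the $dn$ jobs with the largest $c_i/x_j$ get one core each.

**Definition 2.** A policy is *near GLAM* if it has the following two properties. Outside overload, each job gets $g_i(\ell(t))+O(\delta)$ cores, and at least one. In overload, some $dn$ jobs get one core each.

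### 5.3. The mean field optimality of GLAM

In this subsection the policy is any policy near GLAM. The first lemma is proved in Appendix B.

**Lemma 3 (No old jobs).** There are a constant $\Lambda\ge2$ and random variables $U(t)\ge1$ such that, for every $w>U(t)$:

- each job that arrived before $t-\Lambda w$ has left by time $t-w$, and satisfies $a_j+X_j\le t-w$;
- each job that arrived in $[t-w,t]$ has size at most $w$.

If $\nu\ge3$ and all $\mathbf E[X_i^\nu]$ are finite, then $\mathbf P(U(t)>w)=O(dw^{-\nu/2})$. Moreover, $\sup_t\mathbf E[N(t)^{5/4}]=O(d^3)$.

By Hölder's inequality, whenever $E_t$ holds w.o.p.,
$$\limsup_T\mathrm{Av}_T\big[(N+d)\mathbf 1_{E_t^c}\big]=o(1). \tag{3}$$

**Lemma 4 (No queueing).** For each $K$, w.o.p. there is no overload during $[t-d^K,t]$.

*Proof.* Let $Z=\sum_iZ_i(t,1)$, and call the jobs it counts *recent*. Consider the backlog relative to unit speed,
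$$\mathcal B(t)=\sum_{a_j\le t}\big(x_j(t)-(a_j+X_j-t)^+\big)^+ .$$
It is absolutely continuous, nonnegative, and zero at time $0$.

The term of a recent job grows at rate at most $1$ while the job waits, and otherwise does not grow. The term of any other job never grows, and it falls at rate at least $1$ while the job is served. If $Q$ recent jobs are waiting, at least $\min(N,dn)-(Z-Q)$ served jobs are not recent. Thus $\mathcal B'\le Z-\min(N,dn)$. Outside overload we also have $\mathcal B'\le0$.

Choose $\rho n<n_1<n_2<n$. These two bounds give
$$\mathcal B'\le Z\,\mathbf 1\{Z>dn_1\}-d(n_2-n_1)\,\mathbf 1\{Z\le dn_1,\ N\ge dn_2\}.$$
Integrate, and apply Lemma 2(a) and Cauchy–Schwarz to the first term. It follows that $N(t)<dn_2$ w.o.p. The same then holds on a grid of mesh $1/d$ in $[t-d^K,t]$. By (2), only $O(d\delta)=o(d)$ jobs arrive between grid points. ∎

**Lemma 5 (The price concentrates).** W.o.p., $N_i(t)\le dz_i+O(d\delta)$ for all $i$. Under Assumption 2, w.o.p. $|\ell(t')-\ell^*|=O(\delta)$ for all $t'\in[t-d,t]$.

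*Proof.* Put $\Delta(\ell)=\sum_iz_i|g_i(\ell)-k_i^*|$ and $\psi_i(k)=\sigma_ik/s_i(k)$. Then $\psi_i(k_i^*)=k_i^*$. By concavity, $s_i(k)-ks_i'(k)\ge1-s_i'(1+)>0$. So on any bounded range of $k$ we have $\psi_i'\ge c_0$ for some $c_0\in(0,1)$. Let $\sigma_{\max}=\max_i\sigma_i$.

Fix $K\ge1$, and let $W_l=[t-\Lambda^ld^K,t]$ for $0\le l\le C\log d$. These windows have polynomial length. We work on the event that $U(t)<d^K$ and that the conclusions of Lemmas 2 and 4 hold on all the windows. By Lemma 3, a job present at some time in $W_l$ arrived during $W_{l+1}$.

*Upper bound.* Let $\ell_l=\max(\ell^*,\sup_{W_l}\ell(\cdot))$, and write $\ell'=\ell_{l+1}$. A job present at $t'\in W_l$ has always had speed at least $\max(1,s_i(g_i(\ell'))-O(\delta))$. By (2),
$$N_i(t')/d\le z_i\sigma_i/s_i(g_i(\ell'))+O(\delta). \tag{4}$$
Suppose $\ell=\ell(t')$ exceeds $\ell^*$, so that $\ell^*<\ell\le\ell'$. Insert (4) into $n=\sum_ig_i(\ell)N_i(t')/d$, and split $g_i(\ell)$ as $g_i(\ell')+(g_i(\ell)-g_i(\ell'))$. This gives
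$$n\le\sum_iz_i\psi_i(g_i(\ell'))+\sigma_{\max}\big(\Delta(\ell')-\Delta(\ell)\big)+O(\delta).$$
The first sum is at most $n-c_0\Delta(\ell')$. Hence
$$\Delta(\ell_l)\le(1-c_0/\sigma_{\max})\,\Delta(\ell_{l+1})+O(\delta). \tag{5}$$
Since $\Delta(\ell_l)\le n$, iterating (5) with $C$ large gives $\Delta(\ell_0)+\Delta(\ell_1)=O(\delta)$. Then (4) gives the bound on $N_i(t)$.

The constants in these bounds do not depend on $K$. The time-average probability of failure is $O(d^{1-3K/2})$ for every $K$, so the bounds hold w.o.p.

*Lower bound, under Assumption 2.* We first keep the price away from zero. Choose $x_0>0$ with $\lambda'=\lambda_1\mathbf P(X_1\ge x_0)>0$, and fix $\omega>0$. By Lemma 2(b), w.o.p. the following holds for every $t'$ in our windows: between $\lambda'd\omega/2$ and $2\lambda'd\omega$ class-1 jobs of size at least $x_0$ arrive in $[t'-\omega,t']$.

For each $\eta>0$ there is $C_\eta$ with $s_1(k)\le\eta k+C_\eta$. So the work done on these jobs by time $t'$ is at most $\omega(\eta dn+2C_\eta\lambda'd\omega)$. This is at most $x_0\lambda'd\omega/4$ if we choose $\eta$, and then $\omega$, small enough. Thus $N_1(t')\ge\lambda'd\omega/4$. It follows that $g_1(\ell(t'))$ is bounded, so $\ell(t')$ exceeds a positive constant.

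Now put $\ell_l=\min(\ell^*,\inf_{W_l}\ell(\cdot))$ and $\ell'=\ell_{l+1}$. During $W_{l+1}$, class-$i$ speeds are at most $\sigma=s_i(g_i(\ell'))+O(\delta)$, which is bounded. For $t'\in W_l$, Lemma 3 shows that every job counted by $Z_i(t',\sigma)$ arrived during $W_{l+1}$. Each such job is therefore still present, and (4) holds with the inequality reversed. For $\ell'\le\ell=\ell(t')<\ell^*$, the same splitting gives
$$n\ge n+c_0\Delta(\ell')-\sigma_{\max}\big(\Delta(\ell')-\Delta(\ell)\big)-O(\delta).$$
This is (5) again, and we iterate as before.

So $\Delta(\ell(t'))=O(\delta)$ on $W_0$. Because $\rho<1$, some class has $k_i^*>1$. Its function $g_i$ is monotone and has a nonzero derivative at $\ell^*$, so $|\ell(t')-\ell^*|=O(\delta)$. ∎

**Theorem 1.** Under Assumption 1, for every $\varepsilon>0$,
$$T_{\rm rel}\le\mathbf E[T_{\rm Weighted}]^{\rm GLAM}\le T_{\rm rel}+O(d^{-1/2+\varepsilon}).$$
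In particular, GLAM is mean field optimal.

*Proof.* Lemma 5 and (3) give $G=O(d\delta)$ for GLAM. Lemma 1 gives $G\ge0$ for every policy. ∎

## 6. A Second-order Optimal Policy: LA-GLAM

From now on Assumption 2 holds and $\varepsilon=1/100$.

Call class $i$ *elastic* if $k_i^*>1$. At least one class is elastic. Put $b_i=1/\varphi_i''(k_i^*)$ for elastic classes and $b_i=0$ for the others, and let $\gamma_i=b_i(1-p_i)$.

For an elastic class, $\varphi_i'(k_i^*)=0$. This gives $p_i=k_i^*s_i'(k_i^*)/\sigma_i$ and $b_i=-s_i'(k_i^*)/(\ell^*s_i''(k_i^*))$. Differentiating $c_if_i(g_i(\ell))=\ell$ then yields
$$g_i(\ell)=k_i^*-\gamma_i(\ell-\ell^*)+O((\ell-\ell^*)^2)\qquad\text{near }\ell^*. \tag{6}$$
For the other classes, Assumption 2 gives $g_i=1$ near $\ell^*$, so (6) still holds. It also gives $\varphi_i'(1+)>0$.

Each $\varphi_i$ is convex on $[1,\infty)$, and $\varphi_i(0)=c_i>0$. Hence, for every class, every allowed $k=k_i^*+u$, and all sufficiently small $|w|$,
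$$\varphi_i(k)\ge c\min(u^2,|u|),\qquad wu\le\varphi_i(k)+\tfrac12b_iw^2+C|w|^3 . \tag{7}$$

### 6.1. Intuition behind LA-GLAM

Suppose a job due at time $\tau$ briefly gets $u$ extra cores at time $t$. This incurs loss at rate about $u^2/(2b_i)$. By (1), a fraction $p_i$ of the extra core time comes back at $\tau$, because the job finishes early.

If the price at time $t$ is $\ell^*+\pi(t)$, the best choice is therefore
$$u=-b_i\big(\pi(t)-p_i\pi(\tau)\big).$$
By (6), GLAM follows this rule with the forecast $\pi(\tau)=\pi(t)$. Known job sizes allow a better forecast.

### 6.2. The quadratic problem

Let $\mathcal H$ be the Hilbert space of families $h=(h_i(S,A;v))_{i\le m}$, $v\ge0$, with $\mathbf E[h_i(S_i,A_i;v)]=0$ and inner product
$$\langle h,h'\rangle=\sum_i\lambda_i\,\mathbf E\int_0^\infty h_i(S_i,A_i;v)\,h_i'(S_i,A_i;v)\,dv .$$
For a job $j$, write $h_j(v)=h_i(S_j,A_j;v)$, with $h_j(v)=0$ for $v<0$. Operators on $L^2(0,\infty)$ act on $\mathcal H$ through the variable $v$. Let $\Theta_rh(v)=h(v+r)$.

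The unexpected demand that an arrival creates $v$ time units later is $\xi\in\mathcal H$, where
$$\xi_i(S,A;v)=k_i^*\big(\mathbf 1\{v<S\}-A\,q_i(v)\big).$$
The demand removed by announcing a price curve $h$ is
$$\mathcal Kh(v)=\sum_ib_i\Big[\int_0^\infty q_i(r)\big(h(v)-p_ih(v+r)\big)dr-p_i\int_0^vq_i(r)\big(h(v-r)-p_ih(v)\big)dr\Big]. \tag{8}$$
A change of variables shows that $\mathcal K$ is bounded and symmetric, with
$$\langle h,\mathcal Kh\rangle=\sum_ib_i\int_0^\infty q_i(r)\,\|h-p_i\Theta_rh\|^2dr\ \ge\ \sum_ib_iz_i(1-p_i)^2\,\|h\|^2 . \tag{9}$$
So $\mathcal K$ has a bounded inverse. Define
$$\boxed{\ \mathcal C^*=\tfrac12\langle\xi,\mathcal K^{-1}\xi\rangle=\max_{h\in\mathcal H}\Big(\langle h,\xi\rangle-\tfrac12\langle h,\mathcal Kh\rangle\Big).\ } \tag{10}$$

Next put $\beta=\sum_i\gamma_iz_i$ and $\kappa=\sum_i\gamma_ip_iq_i$. Let $*$ denote convolution on $[0,\infty)$. Since $\int\kappa<\beta$, the equation
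$$\beta y-\kappa*y=\xi-\mathcal Kh \tag{11}$$
has a unique solution $y\in\mathcal H$, which depends continuously on $h$. Define
$$\mathcal C(h)=\tfrac12\sum_ib_i\int_0^\infty q_i(r)\,\big\|h-p_i\Theta_rh+(1-p_i)y\big\|^2dr . \tag{12}$$
This functional is continuous, and $\mathcal C(\mathcal K^{-1}\xi)=\mathcal C^*$.

### 6.3. Defining LA-GLAM

Call $h$ *smooth* if each $h_i$ is a finite sum of products of a bounded mean-zero function of $(S,A)$ and a function in $C_c^\infty(0,\infty)$. Smooth elements are dense in $\mathcal H$. Fix a smooth $h$ supported in $v\in(0,R)$. Constants may now depend on $h$.

The *forecast* made at time $t$ for time $\tau$ is
$$P_t(\tau)=\frac1d\sum_{a_j\le t}\chi_j\,h_j(\tau-a_j),\qquad\text{and we put}\quad \pi(t)=P_t(t).$$
The factors $\chi_j\in\{0,1\}$ are a safeguard, defined recursively within each class. We set $\chi_j=1$ exactly when $d^{-1}\big|\sum_{j'}\chi_{j'}h_{j'}'(\tau-a_{j'})\big|\le\delta$ for all $\tau\ge a_j$. Here $j'$ runs over the earlier jobs of the class of $j$, and $h_{j'}'$ is the derivative of $h_{j'}$.

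The scheduler does not yet know $A_j$ for the latest arrival of each class. Let $\hat P_t$ be the forecast without these $m$ terms. It is computable online, and $\hat P_t=P_t+O(1/d)$.

**Definition 3 (LA-GLAM$(h)$).** In overload, act as GLAM. Otherwise let
$$w_j=-b_i\big(\hat P_t(t)-p_i\hat P_t(\tau_j)\big),\qquad \bar w=\sum_jw_j\Big/\sum_j\gamma_i ,$$
with $\bar w=0$ if no elastic job is present. Give job $j$
$$k_j=g_i(\ell(t))+w_j-\gamma_i\bar w$$
cores. If some $k_j$ would be below $1$, act as GLAM instead.

The corrections sum to zero, so the policy is feasible. LA-GLAM$(0)$ is GLAM.

We now collect the properties of the forecast. For $f\in\mathcal H$, put $M_f(t)=\sum_{a_j\le t}f_j(t-a_j)$. Let $Y(t)=\sum_ik_i^*Z_i(t,\sigma_i)-dn$ be the nominal excess demand. Let $\mathcal G_t$ be generated by the policy's random seed and the pairs $(X_j,A_j)$ with $a_j\le t$. Every online policy is adapted to $(\mathcal G_t)$.

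**Lemma 6.**

(a) For $f,f'\in\mathcal H$, $\mathrm{Av}_T[M_fM_{f'}]\to d\langle f,f'\rangle$ as $T\to\infty$. For $T\ge1$, $\mathrm{Av}_T[M_f^2]\le Cd\|f\|^2$.

(b) $\|Y-M_\xi\|_{\rm av}=O(1)$.

(c) On every sample path, $|P_t(\tau)|+|\partial_\tau P_t(\tau)|=O(\delta)$ for all $t$ and $\tau$.

(d) $\mathbf E[\pi(\tau)\mid\mathcal G_t]=P_t(\tau)$ for every $\mathcal G_t$-measurable $\tau\ge t$.

(e) $\big\|\sup_{r\ge0}|P_t(t+r)-M_{\Theta_rh}(t)/d|\,\big\|_{\rm av}=O(1/d)$.

*Proof.* (a) The pair $(S_j,A_j)$ is independent of the earlier pairs of its class, which determine $a_j$. It is also independent of the other classes. So cross terms vanish. The diagonal terms give
$$\frac1T\sum_i\mathbf E\sum_{\text{class }i,\ a_j\le T}\ \int_0^{T-a_j}\mathbf E[f_if_i'](v)\,dv .$$
Both claims follow from the elementary renewal theorem.

(b) The difference equals $\sum_ik_i^*\lambda_i\int\big(\sum_{t-r<a_j\le t}A_j-d\cdot r\big)F_i(dr)$, where the inner sum is over class $i$. For $r\le t$, the integrand is a difference of two renewal overshoots, so it is bounded in $L^2$ (Appendix A). The range $r>t$ adds at most one overshoot and a term $d\,\mathbf E[(S_i-t)^+]$, which vanishes as $t\to\infty$.

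(c) Term $j$ affects only $\tau>a_j$. By induction, the sum for each class has derivative at most $\delta+O(1/d)$ in absolute value. Since $P_t$ vanishes beyond $t+R$, this bounds $P_t(\tau)$ for $\tau\ge t$. For $\tau<t$ we have $P_t(\tau)=P_\tau(\tau)$.

(d) For a job with $a_j>t$, the pair $(S_j,A_j)$ is independent of $a_j$, $\chi_j$ and the information available at time $t$. So its term has conditional mean zero. This proves the claim for fixed $\tau$. Continuity and boundedness extend it to $\mathcal G_t$-measurable $\tau$.

(e) The supremum is $O(\sum_i\mathbb A_i[t-R,t]/d)$, and it is zero unless some job arriving in $[t-R,t]$ has $\chi_j=0$. By Cauchy–Schwarz, it suffices to exclude this w.o.p.

The tests for these jobs involve only $\tau\in[t-R,t+R]$ and arrivals in $[t-2R,t]$. W.o.p. there are at most $Cd$ such arrivals. For fixed $\tau$, the partial sums of $\chi_jh_j'(\tau-a_j)$ over the first $Cd$ arrivals of a class from time $t-2R$ form a martingale with bounded increments. By Azuma's inequality they stay within $d\delta/2$, except with probability $O(e^{-cd^{2\varepsilon}})$. The sums are $O(d)$-Lipschitz in $\tau$, so a union bound over a grid of mesh $1/d$ completes the proof. ∎

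We will use one more consequence of Lemma 2(b). W.o.p., for all $r\in[0,R]$, the number of class-$i$ jobs with $a_j\le t$ and $\tau_j>t+r$ is $d\int_r^\infty q_i+O(d\delta)$. Integrating by parts gives
$$\sum_{\text{class }i,\ a_j\le t<\tau_j}\phi(\tau_j-t)=d\int_0^\infty q_i(r)\phi(r)\,dr+O(Md\delta). \tag{13}$$
This holds simultaneously for all functions $\phi$ that are bounded by $M$, are $M$-Lipschitz, and are constant beyond $R$.

### 6.4. A lower bound for every policy

**Proposition 1.** Uniformly over online policies, $G\ge\mathcal C^*-o(1)$.

*Proof.* We may assume $G\le\mathcal C^*+1$. For large $T$, Lemma 1 then gives $\mathrm{Av}_T[\sum_j\varphi_j+\ell^*I]=O(1)$, and we also have $\mathrm{Av}_T[N]=O(d)$. Fix a smooth $h$. Its forecast does not depend on the policy.

*Step 1: an identity.* Let $\hat\tau_j(t)=t+x_j(t)/\sigma_i$ be the projected completion time of job $j$. It starts at $\tau_j$ and has derivative $1-\theta_j$. Hence
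$$\frac{d}{dt}\int_t^{\hat\tau_j(t)}\pi=-\pi(t)-\pi(\hat\tau_j)(\theta_j-1).$$
The integral on the left is zero when the job departs. Multiply by $k_i^*$, integrate over the job's stay up to time $T$, and sum over jobs. The boundary terms at $T$ are $O(\delta)\big(V(T)+\sum_{a_j\le T}(\tau_j-T)^+\big)$, which has mean $o(T)$. Thus
$$\mathrm{Av}_T[\pi\,(Y+dn)]=\mathrm{Av}_T\Big[\sum_jk_i^*\big(\pi(t)+\pi(\hat\tau_j)(\theta_j-1)\big)\Big]+o_T(1).$$

By Lemma 6(d), we may replace $\pi(\hat\tau_j)$ by $P_t(\hat\tau_j)$. This is where we use that the policy is online. Substituting (1) and $\sum_jk_i^*=dn-I-\sum_ju_j$ gives
$$\mathrm{Av}_T[\pi Y]=-\mathrm{Av}_T\Big[\pi I+\sum_j\big(\pi-p_iP_t(\hat\tau_j)\big)u_j+\sum_j\frac{p_i}{\ell^*}P_t(\hat\tau_j)\varphi_j\Big]+o_T(1).$$
The first and last terms on the right are $O(\delta)$. Put $\Psi_i(t,\tau)=\frac12b_i(\pi(t)-p_iP_t(\tau))^2$. Applying (7) to the middle term yields
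$$\mathrm{Av}_T[\pi Y]\le\mathrm{Av}_T\Big[\sum_j\varphi_j\Big]+\mathrm{Av}_T\Big[\sum_j\Psi_i(t,\hat\tau_j)\Big]+O(\delta+d\delta^3)+o_T(1). \tag{14}$$

*Step 2: removing the policy from the second sum.* Let $D_j$ be the integral of $|\theta_j-1|$ over the job's stay up to time $T$. By (1) and (7),
$$|\theta_j-1|\le C\big(d^{-1/2}+d^{1/2}\varphi_j\big).$$
Therefore $T^{-1}\mathbf E\sum_{a_j\le T}D_j=O(d^{1/2})$ for large $T$.

Up to time $T$, while job $j$ is present, we have $|\hat\tau_j-\tau_j|\le D_j$ and $t\le\hat\tau_j$. So the job spends at most $D_j$ time in the system after $\tau_j$. The function $\Psi_i$ is nonnegative, is $O(\delta^2)$, and is $O(\delta^2)$-Lipschitz in $\tau$. The job's integral of $\Psi_i(t,\hat\tau_j)$ thus exceeds $\int_{a_j}^{\min(\tau_j,T)}\Psi_i(t,\tau_j)\,dt$ by at most
$$O(\delta^2)\big(D_j+S_j\min(D_j,1)\big)\le O(\delta^2)\big(d^\varepsilon D_j+S_j\mathbf 1\{S_j>d^\varepsilon\}\big).$$
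These errors have total mean $O(\delta^2d^{1/2+\varepsilon})=o(1)$ per unit time.

*Step 3: evaluation.* By (13), Lemma 6(a,e) and (9),
$$\limsup_T\mathrm{Av}_T\Big[\sum_{a_j\le t<\tau_j}\Psi_i(t,\tau_j)\Big]=\tfrac12\langle h,\mathcal Kh\rangle+o(1).$$
The exceptional event in (13) contributes $o(1)$, since $\mathbf E[Z_i(t,1)^2]=O(d^2)$. By Lemma 6(a,b,e), every limit point of $\mathrm{Av}_T[\pi Y]$ is $\langle h,\xi\rangle+o(1)$.

Now (14) and Lemma 1 give $G\ge\langle h,\xi\rangle-\frac12\langle h,\mathcal Kh\rangle-o(1)$, uniformly in the policy. Let $d\to\infty$, and then take the supremum over smooth $h$, using (10). ∎

### 6.5. The performance of LA-GLAM

**Proposition 2.** For smooth $h$, LA-GLAM$(h)$ has $G=\mathcal C(h)+o(1)$. This remains true for any choice of the $dn$ jobs served in overload.

*Proof.* By Lemma 6(c), the policy is near GLAM. Put $H=\Lambda d^\varepsilon$. By Lemmas 3–5, w.o.p. $U(t)<d^\varepsilon$, and throughout $[t-H,t]$ there is no overload and $|\ell-\ell^*|\le C_1\delta$, for a constant $C_1$. For large $d$, the correction in Definition 3 is then never cancelled in this window.

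Define $\zeta(t)=\ell(t)-\ell^*+\bar w(t)$ when there is no overload and $|\ell(t)-\ell^*|\le C_1\delta$. Otherwise put $\zeta(t)=0$. Let
$$u_i(t,\tau)=-b_i\big(\pi(t)-p_iP_t(\tau)\big)-\gamma_i\zeta(t), \tag{15}$$
with $u_i(t,\tau)=0$ for $t<0$. This function is always $O(\delta)$ and is $O(\delta)$-Lipschitz in $\tau$. By (6) and (1), w.o.p. every job present at a time $t'\in[t-H,t]$ satisfies
$$u_j(t')=u_i(t',\tau_j)+O(\delta^2),\qquad \theta_j(t')=1+\frac{p_i}{k_i^*}u_i(t',\tau_j)+O(\delta^2). \tag{16}$$
Steps 1 and 2 take place on this event, intersected with the counting events from Lemma 2(b).

*Step 1: which jobs are present.* Jobs that arrived before $t-H$ have left, and they have $\tau_j\le t-d^\varepsilon$. Consider a job that arrived in $[t-H,t]$, so that $S_j\le H$. After its departure, extend $\theta_j$ by (16) with no error term. The extension is positive. The job is present at $t$ exactly when $\int_{a_j}^t\theta_j<S_j$, that is, when
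$$\tau_j-t>\frac{p_i}{k_i^*}\int_{a_j}^tu_i(t',\tau_j)\,dt'+O(H\delta^2).$$
The right side is $O(H\delta)$. So the job's actual and nominal status can differ only if $|\tau_j-t|=O(H\delta)$. By Lemma 2(b), there are $O(dH\delta)$ such jobs.

For these jobs, replace $\tau_j$ by $t$ in the integrand, and replace $t-a_j$ by $S_j$. The threshold for $\tau_j-t$ becomes $L_i(S_j)+O(H^2\delta^2)$, where
$$L_i(r)=\frac{p_i}{k_i^*}\int_0^ru_i(t-v,t)\,dv .$$

*Step 2: counting them.* Cover $(0,H]$ by consecutive cells $B=(r,r+\omega]$ of width $\omega=d^{-1/8}$. For $S_j\in B$, the threshold is $L_i(r)+O(\delta\omega)$.

Lemma 2(b) applies simultaneously to all cells $B$ and all intervals $J$ within $O(H\delta)$ of $t$. It shows that the number of class-$i$ jobs with $S_j\in B$ and $\tau_j\in J$ is
$$d\lambda_iF_i(B)|J|+O\big(d^\varepsilon\sqrt{dH\delta}\big).$$
Because this estimate is uniform in $J$, it applies to the random intervals between $t$ and $t+L_i(r)\pm O(\delta\omega)$. Hence cell $B$ contributes
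$$-d\lambda_iF_i(B)\big(L_i(r)+O(\delta\omega)\big)+O\big(d^\varepsilon\sqrt{dH\delta}\big)$$
to $N_i(t)-Z_i(t,\sigma_i)$. The requirement $a_j\le t$ is automatic outside the first cell, because $H\delta=o(\omega)$. In the first cell $L_i(r)=0$, so only an upper bound on the count is needed.

The errors sum to $O\big(d\delta\omega+(H/\omega)d^\varepsilon\sqrt{dH\delta}\big)=O(d^{0.41})$. The tail of $F_i$ beyond $H$ is negligible, since all moments are finite. Summing over cells and applying Fubini's theorem to $\int L_i\,dF_i$ gives
$$k_i^*\big(N_i(t)-Z_i(t,\sigma_i)\big)=-d\,p_i\int_0^\infty q_i(r)\,u_i(t-r,t)\,dr+O(d^{0.41}). \tag{17}$$

*Step 3: market clearing.* All cores are in use, so $\sum_ju_j=dn-\sum_ik_i^*N_i$. By (13), (16) and Step 1,
$$\sum_ju_j=d\sum_i\int_0^\infty q_i(r)\,u_i(t,t+r)\,dr+O(dH\delta^2).$$
Combining these with (17) shows that, w.o.p.,
$$\frac{Y(t)}d+\sum_i\int_0^\infty q_i(r)\big[u_i(t,t+r)-p_iu_i(t-r,t)\big]dr=O(d^{-0.59}).$$
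The left side has a bounded fourth moment, so its $\|\cdot\|_{\rm av}$ norm is $o(d^{-1/2})$.

Substitute (15), and use Lemma 6(b,e). By (8), the forecast terms add up to $-M_{\mathcal Kh}/d$, up to an error of norm $O(1/d)$. We obtain
$$\big\|\beta\zeta-\kappa*\zeta-M_{\xi-\mathcal Kh}/d\big\|_{\rm av}=o(d^{-1/2}).$$
For $y$ as in (11), we have $\beta M_y-\kappa*M_y=M_{\xi-\mathcal Kh}$. By Minkowski's inequality, convolution with $\kappa$ multiplies $\|\cdot\|_{\rm av}$ by at most $\int\kappa<\beta$. Both $\zeta$ and $M_y$ have finite norm, so
$$\|\zeta-M_y/d\|_{\rm av}=o(d^{-1/2}).$$
Consequently
$$u_i(t,t+r)=-\frac{b_i}{d}\,M_{h-p_i\Theta_rh+(1-p_i)y}(t)+\text{error}, \tag{18}$$
where the supremum of the error over $r\ge0$ has norm $o(d^{-1/2})$.

*Step 4: the cost.* W.o.p. no core is idle, and jobs of non-elastic classes have $\varphi_j=0$. For the other jobs, $\varphi_j=u_j^2/(2b_i)+O(\delta^3)$. By (13), (16) and Step 1,
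$$\sum_j\varphi_j=\sum_{i\text{ elastic}}\frac d{2b_i}\int_0^\infty q_i(r)\,u_i(t,t+r)^2\,dr+O(dH\delta^3),$$
and $dH\delta^3\to0$. On the exceptional event, $\sum_j\varphi_j+\ell^*I\le\sum_ic_iN_i+\ell^*dn$, which contributes $o(1)$ by (3). Lemma 1, (18) and Lemma 6(a) now give $G=\mathcal C(h)+o(1)$. ∎

We can now state the main theorem.

**Theorem 2 (Second-order optimality).** Under Assumptions 1 and 2,
$$\inf_{\text{online policies}}\mathbf E[T_{\rm Weighted}]=T_{\rm rel}+\frac{\langle\xi,\mathcal K^{-1}\xi\rangle}{2\lambda d}+o\Big(\frac1d\Big).$$
There are smooth $h^{(d)}$ for which LA-GLAM$(h^{(d)})$ attains this expansion. Moreover,
$$\mathbf E[T_{\rm Weighted}]^{\rm GLAM}=T_{\rm rel}+\frac{\mathcal C(0)}{\lambda d}+o\Big(\frac1d\Big).$$

*Proof.* Proposition 1 gives the lower bound. Choose a sequence of smooth elements converging to $\mathcal K^{-1}\xi$. Their values of $\mathcal C$ converge to $\mathcal C^*$. If $h^{(d)}$ moves along this sequence slowly enough, Proposition 2 gives $G\to\mathcal C^*$. The statement about GLAM is Proposition 2 with $h=0$. ∎

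## 7. Evaluation: How Far is GLAM from Optimal?

Theorem 2 reduces the comparison to the two constants $\mathcal C(0)$ and $\mathcal C^*$. Call a policy *size-blind* if it observes only past arrivals, departures and allocations.

**Theorem 3.** Let Assumptions 1 and 2 hold.

(a) If some $X_i$ or $A_i$ is not constant, then $0<\mathcal C^*<\mathcal C(0)$.

(b) For one class with Poisson arrivals, $\mathcal C(0)=(k^*)^2/(2b(1-p))$. If sizes are also exponential, every size-blind policy has $G\ge\mathcal C(0)-o(1)$.

(c) For each $p\in[3/4,1)$, there is a one-class workload with Poisson arrivals, two job sizes and $s(k)=k^p$ for which
$$\frac{\mathcal C(0)}{\mathcal C^*}\ge\frac1{9\sqrt{1-p}} .$$

*Proof.* (a) The hypothesis gives $\xi\ne0$, so $\mathcal C^*>0$. Let $h^*=\mathcal K^{-1}\xi$, and let $y$ solve (11) with $h=0$. Then
$$\sum_ib_i\int q_i(r)\,\langle h^*-p_i\Theta_rh^*,(1-p_i)y\rangle\,dr=\langle h^*,\beta y-\kappa*y\rangle=2\mathcal C^* .$$
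Expanding the square therefore gives
$$\mathcal C(0)-\mathcal C^*=\tfrac12\sum_ib_i\int q_i(r)\,\|h^*-p_i\Theta_rh^*-(1-p_i)y\|^2dr .$$
If this were zero, continuity of shifts would give $\Theta_rh^*=h^*$ for all small $r$. In $L^2$ this forces $h^*=0$, a contradiction.

(b) For Poisson arrivals, $\mathbf E[\xi(v)\xi(v')]=(k^*)^2\,\mathbf P(S>\max(v,v'))$. So in any quadratic form we may replace $\xi$ by $k^*\mathbf 1_{[0,S]}$.

Let $S_e$ have density $q/z$, and let $\nu=\sum_{l\ge0}p^l(q/z)^{*l}$. This measure has total mass $1/(1-p)$, and its only atom is a unit mass at $0$. We have $y=\nu*\xi/\beta$, so $\|y\|^2=(k^*)^2z\,Q/\beta^2$, where
$$Q=\iint\mathbf P(S_e>|v-v'|)\,\nu(dv)\,\nu(dv').$$
The renewal equation for $\nu$ gives, for $v'\ge0$,
$$\int_{[0,v']}\mathbf P(S_e>v'-v)\,\nu(dv)=\frac{1-p}{p}\,\nu(v',\infty).$$
Integrate against $\nu(dv')$, and use symmetry and the unit mass on the diagonal. This yields
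$$Q=\frac{1-p}{p}\Big(\frac1{(1-p)^2}-1\Big)-1=\frac1{1-p}. \tag{19}$$
Since $\beta=b(1-p)z$, the formula for $\mathcal C(0)$ follows from (12).

Now let sizes be exponential. Use GLAM, but serve jobs in arrival order during overload. This policy is size-blind, and by concavity it has the largest possible departure rate for each value of $N$. As in [3], coupling the queue lengths shows that it is optimal among size-blind policies. By Proposition 2, its gap tends to $\mathcal C(0)$.

(c) Write $p=1-\vartheta^2$ with $\vartheta\le1/2$, and let $L=\vartheta^{-5}$. Take $n=2$. Let jobs of sizes $2^p$ and $2^pL$ arrive at rates $1-\vartheta^2$ and $\vartheta^2/L$. Then $k^*=2$, $z=1$, $S\in\{1,L\}$, and
$$q=(1-\vartheta^2)e_1+\vartheta^2e_L,\qquad e_a=\mathbf 1_{[0,a]}/a .$$

The remaining norms are in $L^2(0,\infty)$. Suppose that
$$f=(y_1-p\,e_1*y_1)+(y_2-p\,e_L*y_2). \tag{20}$$
Pairing (20) with $\mathcal K^{-1}f$, and applying Cauchy–Schwarz and (9), gives
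$$b\int f\,\mathcal K^{-1}f\le2\|y_1\|^2+\vartheta^{-2}\|y_2\|^2 . \tag{21}$$

For $f=\mathbf 1_{[0,1]}$, let $y_1$ solve $y_1-(1-\vartheta)e_1*y_1=f$. Then $\int y_1=1/\vartheta$. By (19) with $1-\vartheta$ in place of $p$, also $\|y_1\|^2=1/\vartheta$. To satisfy (20), take $y_2=\sum_{l\ge0}p^le_L^{*l}*\tilde f$, where $\tilde f=(\vartheta-\vartheta^2)e_1*y_1$. Since $\|\tilde f\|\le\sqrt\vartheta$ and $\int|\tilde f|\le1$,
$$\|y_2\|\le\sqrt\vartheta+\vartheta^{-2}L^{-1/2}=2\sqrt\vartheta .$$
So the right side of (21) is at most $6/\vartheta$.

For $f=\mathbf 1_{[0,L]}$, let $y_2$ solve $y_2-(1-\vartheta)e_L*y_2=f$. By scaling, $\|y_2\|^2=L/\vartheta$. The $y_1$ determined by (20) satisfies $\|y_1\|\le\vartheta\|y_2\|/(1-p)=\|y_2\|/\vartheta$. So the right side of (21) is at most $3L/\vartheta^3$.

Weighting these bounds by the two arrival rates gives $\mathcal C^*\le9(k^*)^2/(2b\vartheta)$. By (b), $\mathcal C(0)=(k^*)^2/(2b\vartheta^2)$. ∎

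## 8. Conclusion

GLAM is mean field optimal without an attractor hypothesis or phase-type sizes. Under Assumption 2, the cost of enforcing capacity at every instant, rather than on average, is $\mathcal C^*/(\lambda d)$ to leading order. A policy attains this cost by shifting cores toward jobs that are due to finish when cores are expected to be scarce.

We have not determined the second-order term when a class is exactly at its threshold or when some moments are infinite. In those cases Theorem 1 still applies, provided Assumption 1 holds.

## Appendix A. Proof of Lemma 2

(a) For $\eta\in(0,1]$, let
$$\Gamma_\eta=\sup_{w\ge0}\big(\mathbb A_i[t-w,t]-(1+\eta)d\lambda_iw\big).$$
Suppose $\Gamma_\eta>y\ge2$. Then, for some $l>y-1$, at least $l+1$ jobs arrive in $[t-w_l,t]$, where $w_l=(l+1-y)/((1+\eta)d\lambda_i)$. The $l$ gaps following the first of these arrivals are i.i.d. copies of $A_i$, and their sum is at most $dw_l$.

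A sum of $l$ nonnegative i.i.d. copies of $A_i$ falls $x$ below its mean with probability at most $\exp(-x^2/(2l\,\mathbf E[A_i^2]))$. Therefore
$$\mathbf P(\Gamma_\eta>y)\le\sum_{l\ge1}e^{-c(\eta l+y)^2/l}\le C\eta^{-2}e^{-c\eta y}. \tag{22}$$

Given the arrival times, $Z_i(t,\sigma)$ is a sum of independent indicators with mean
$$\int\mathbb A_i(t-x/\sigma,t]\ \mathbf P(X_i\in dx)\le(1+\eta)d\lambda_i\mathbf E[X_i]/\sigma+\Gamma_\eta .$$
Taking $\eta=1$ gives the second moment bound. Taking $\eta=\delta$ and $y=d\delta$, and applying Chernoff's bound, gives (2) for fixed $t'$ and $\sigma$. The failure probability is $O(de^{-cd^{2\varepsilon}})$.

Take a union bound over a grid of mesh $1/d$ in $t'$ and $\sigma$. The count $Z_i$ is monotone in $\sigma$, and it increases in time only through arrivals. So (2) extends between grid points.

(b) Lorden's inequality [14] states that the overshoot of a renewal process with gaps $A_i$ over any level has $\nu$th moment at most $\frac{\nu+2}{\nu+1}\mathbf E[A_i^{\nu+1}]/\mathbf E[A_i]$.

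For an interval $J\subset[0,\infty)$, the quantity $\sum_{a_j\in J}A_j-d|J|$ is a difference of two overshoots, where the sum is over class $i$. So, up to an error bounded in $L^\nu$,
$$\mathbb A_i(J)-d\lambda_i|J|=\sum_{a_j\in J}(1-\lambda_iA_j).$$
The right side is a martingale transform. Rosenthal's inequality for martingales, together with (22), bounds its $L^\nu$ norm by $O(1+\sqrt{d|J|})$.

Given the arrival times, the count in (b) is a sum of independent indicators with mean $\mu'=\int_B\mathbb A_i(J_r)F_i(dr)$. Minkowski's and Jensen's inequalities give $\|\mu'-\mu\|_\nu=O(1+\sqrt\mu)$. Conditionally on the arrival times, Rosenthal's inequality bounds the deviation of the count from $\mu'$ by $O(1+\sqrt{\mu'})$ in $L^\nu$. Combining these two bounds proves the claim. ∎

## Appendix B. Proof of Lemma 3

Choose $\Lambda\ge2$, and then $\eta\in(0,1/2)$, such that
$$\rho+\eta+2\eta\Lambda+1/\Lambda<1. \tag{23}$$
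Call $w$ *regular* if the jobs arriving in $[t-w,t]$ have total size at most $(\rho+\eta)dnw$ and each has size at most $\eta w$. Let $U(t)$ be the infimum of those $w_0\ge1$ for which every $w\ge w_0$ is regular.

*Tail of $U(t)$.* Fix $w\ge1$. By (22) and Rosenthal's inequality, the total size exceeds $(\rho+\eta/2)dnw$ with probability $O((dw)^{-\nu/2})$. Some size exceeds $\eta w/2$ with probability $O(dw^{1-\nu})$. Summing over a sufficiently fine geometric grid gives $\mathbf P(U(t)>w)=O(dw^{-\nu/2})$.

*Sizes.* Let $w>U(t)$. The second item of the lemma follows from regularity. A job arriving at $t-w'$ with $w'>\Lambda w$ has $a_j+X_j\le t-w'/2\le t-w$.

*Departures.* We must show that every job that arrived before $t-\Lambda w$ has left by $t-w$. This is vacuous if $\Lambda w\ge t$. By downward induction, we may assume it for all lengths $w'\ge\Lambda w$.

Suppose job $j$ arrived before $t-\Lambda w$ and is still present at $t-w$. By the induction hypothesis it arrived no earlier than $t-\Lambda^2w$, so $X_j\le\eta\Lambda^2w$. It runs at speed at least $1$ outside overload. Hence the system is overloaded during $[t-\Lambda w,t-w]$, except for at most $\eta\Lambda^2w$ time.

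Let $t-w'$ be the start of the overload period containing $t-\Lambda w$. If there is no such period, put $w'=\Lambda w$. The work completed during $[t-w',t-w]$ is at least
$$dn\,(w'-w-\eta\Lambda^2w)\ge dnw'\,(1-1/\Lambda-\eta\Lambda).$$
Fewer than $dn$ jobs that arrived before $t-w'$ are present at $t-w'$. By the induction hypothesis and regularity, each has size at most $\eta\Lambda w'$. So the work available during this interval is at most $dnw'(\eta\Lambda+\rho+\eta)$. This contradicts (23).

*Moments of $N$.* Taking $w=2U(t)$ gives $N(t)\le\sum_i\mathbb A_i[t-2\Lambda U(t),t]$. The $i$th term is at most $4\Lambda d\lambda_iU(t)+\Gamma_1$, where $\Gamma_1$ is the variable $\Gamma_\eta$ of Appendix A for class $i$ with $\eta=1$. With $\nu=3$, the tail bound gives $\mathbf E[U(t)^{5/4}]=O(d)$. Together with (22), this yields $\sup_t\mathbf E[N(t)^{5/4}]=O(d^3)$. ∎
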